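# On the Best Possible Rates of Monotone Nearest Neighbor Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimators given by a nonincreasing function of the distances to the $\delta n$ nearest observations in $\mathbb{R}^p$, with $\delta$ small. The function may be tailored to the true density $f$, but it is the same at every point. Let $f$ be smooth, with bounded Hessian and integrable gradient, and suppose that it is analytic or has a connected set of regular points. For every norm we find the exact order of the least integrated mean square error on large compact superlevel sets of $f$. The order is $n^{-4/(p+4)}$ unless $f$ is a nonincreasing function of the distance to a point, in the inertia metric of the norm. In that case it is $1/n$ for inner product norms, and otherwise $n^{-2m/(2m+p)}$, where $m$ is the first degree at which the moments of the unit ball are anisotropic.

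## 1 Introduction

Let $X_1,\ldots,X_n$ be a sample from a density $f$ on $\mathbb{R}^p$. Fix a norm $\|\cdot\|$ and write $R_z(1)\le\cdots\le R_z(n)$ for the ordered distances from a point $z$ to the observations. Rodríguez [10] proposed the estimators

$$f_n(z)=\frac{cb\sum_{i=1}^n K\big((z-X_i)/R_z(k)\big)}{n\sum_{i=1}^{bk}\omega_iR_z^p(i)},\qquad \omega_i\ge0,\quad k/n\to0, \tag{1}$$

where $K$ is a kernel and $b,c$ are constants. When $K$ is uniform the numerator is constant, and (1) differs from the classical k-nn only in averaging several volumes. With suitable weights this averaging lowers the asymptotic mean square error by a constant factor. The same paper raises the problems of optimizing the weights and the norm, and suggests that suitable tuning of (1) can make the gain unbounded.

We ask how much can be gained if the weighted sum of volumes is replaced by *any* increasing function of them. Let $0<\delta<1$ and $k=[\delta n]$. A **monotone estimator of range $\delta$** is

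$$T(z)=\Phi\big(R_z(1),\ldots,R_z(k)\big), \tag{2}$$

where $\Phi$ is a Borel function with $\Phi(r)\ge\Phi(r')$ whenever $r\le r'$ coordinatewise. In words, bringing an observation closer to $z$ never lowers the estimate at $z$. The class contains the following examples.

**Case I: (Smoothed volumes)** The k-nn, and (1) with uniform $K$. They have range $\delta$ for every $\delta$ once $n$ is large.

**Case II: (Smoothed mass)** Kernel estimators with a deterministic bandwidth and a kernel that decreases with $\|x\|$, the sum being taken over the $k$ nearest points.

**Case III: (Nonlinear combinations)** Any nondecreasing function of such estimators, for instance geometric means, medians, maxima, or a recalibration $\psi\circ T$.

For a compact set $\Omega\subset\{f>0\}$ define

$$M_n(\Omega,\delta)=\inf_\Phi\int_\Omega \mathrm E\big(T(z)-f(z)\big)^2dz. \tag{3}$$

Here $f$ is fixed, so $\Phi$ may depend on $f$ and on $n$ in any way. It may not depend on $z$, since otherwise the constant $f(z)$ would be allowed. We do not cover norms that vary with $z$, or (1) with nonuniform $K$, which need not be monotone.

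The closest earlier results concern estimators of a prescribed form. Mack and Rosenblatt [9] computed the bias and variance of the generalized k-nn. Biau et al. [2] developed the limit theory of Case I and studied its best weights, and Samworth [12] found the best nonnegative weights for classification. Rodríguez [11] optimized over inner product norms and noticed that harmonic densities are estimated at a faster rate. Devroye and Penrod [7] proved an $L_1$ lower bound for nonnegative kernel estimators that holds at every density on the line. Minimax bounds [13] apply to arbitrary estimators, but they give no information about (3), where the estimator is chosen for one density. Mere nonnegativity of the estimate does not prevent faster rates [14].

In section 2 we bound (3) from below for every $\mathcal C^2$ density. To beat the rate $n^{-4/(p+4)}$ for all $\delta$, the density must solve an equation $\Delta f=g(f)$ at almost all regular points of $\Omega$. This is a statistical counterpart of the principle that monotone local filters are governed by second order elliptic operators [1].

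Section 3 contains the main result. Under the global conditions (F) and (C) stated there, we obtain the exact order of (3) for every smooth density and every norm, for large $\Omega$ and small $\delta$. Only spherical densities can beat $n^{-4/(p+4)}$, and for them the rate is determined by the moments of the unit ball. The fast rates are attained with a $\Phi$ that depends on $f$. They show that the lower bounds are exact, and are not offered as practical procedures.

In section 4 we draw the consequences for the choice of the norm and for the gain over the k-nn.

## 2 General Bounds in Terms of the Laplacian

Let $S$ be the unit ball of $\|\cdot\|$, and let $\sigma$ be the law of $U/\|U\|$ for $U$ uniform on $S$. Put

$$P_j(\xi)=\int(u\cdot\xi)^j\,\sigma(du).$$

By symmetry $P_j=0$ for odd $j$. Rescaling the norm does not change the class (2), and a linear change of coordinates multiplies (3) by a constant. We therefore assume, without loss of generality, that

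$$\operatorname{vol}(S)=1,\qquad P_2(\xi)=2\kappa|\xi|^2\quad\text{for some }\kappa>0. \tag{N}$$

The Euclidean length $|\cdot|$ in these coordinates is the *inertia metric* of the norm, and $\Delta$ is its Laplacian.

In polar coordinates, the volume $\|X_1-z\|^p$ has density

$$q_z(v)=\int f(z+v^{1/p}u)\,\sigma(du). \tag{4}$$

We denote its distribution function by $H_z$. Throughout this section $f\in\mathcal C^2$ and $\Omega\subset\{f>0\}$ is compact. Taylor's formula gives, uniformly on $\Omega$ as $v\to0$,

$$q_z(v)=f(z)+A(z)v^{2/p}+o(v^{2/p}),\qquad A=\kappa\Delta f. \tag{5}$$

Let $\bar f=\max_\Omega f$. Truncating $T$ to $[0,\bar f]$ preserves monotonicity and does not increase the error on $\Omega$. In lower bounds we thus assume $0\le T\le\bar f$. Write $\mathcal E(z)=\mathrm E(T(z)-f(z))^2$.

Our basic tool is a one-sided form of the Chapman–Robbins inequality [6] (see also [4]). It compares two locations under the same density. Monotonicity lets us ignore the set where $q_{z'}$ exceeds $q_z$.

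**Lemma 2.1 (One-sided comparison)** *Let $z,z'\in\Omega$ and $v_0>0$ satisfy $4\delta\le H_z(v_0)\le1/2$. Let $\eta$ be a measurable function on $[0,v_0]$ such that, on this interval,*

$$0\le\eta\le q_z/2,\qquad q_{z'}\ge q_z-\eta. \tag{6}$$

*Put $D=n\{\int_0^{v_0}\eta^2/q_z+2(\int_0^{v_0}\eta)^2\}$. Then every monotone estimator of range $\delta$ with values in $[0,\bar f]$ satisfies*

$$\mathcal E(z)+\mathcal E(z')\ \ge\ \frac{\big(f(z)-f(z')-\bar f\exp(-2\delta^2n)\big)_+^2}{1+\exp D}. \tag{7}$$

PROOF. Let $\tau=\int_0^{v_0}\eta$. Define a probability density $\tilde q$ by

$$\tilde q=q_z-\eta\ \text{ on }[0,v_0],\qquad \tilde q=\Big(1+\frac{\tau}{1-H_z(v_0)}\Big)q_z\ \text{ on }(v_0,\infty).$$

Its distribution function satisfies $\tilde H\le H_{z'}$ on $[0,v_0]$ and $\tilde H(v_0)\ge2\delta$.

Take $n$ independent uniform variables $U_i$. Compute $T(z')$ from the volumes $H_{z'}^{-1}(U_i)$, and let $\tilde T$ be the same function of the volumes $\tilde H^{-1}(U_i)$. If $U_{k:n}\le2\delta$, each of the first $k$ ordered volumes of the former sample is at most the corresponding volume of the latter, so $T(z')\ge\tilde T$. By Hoeffding's inequality,

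$$\mathrm E\,T(z')\ge \mathrm E\,\tilde T-\bar f\exp(-2\delta^2n).$$

The $\chi^2$ divergence of $\tilde q$ from $q_z$ is at most $D/n$. For the $n$-fold products it is therefore at most $\exp D-1$, and the Cauchy–Schwarz inequality gives

$$\mathrm E\,\tilde T\ge \mathrm E\,T(z)-\{(\exp D-1)\operatorname{var}T(z)\}^{1/2}.$$

With $B=\mathrm E\,T-f$ we obtain

$$f(z)-f(z')-\bar f\exp(-2\delta^2n)\le B(z')-B(z)+\{(\exp D-1)\operatorname{var}T(z)\}^{1/2}.$$

Applying Cauchy–Schwarz to the three terms on the right yields (7). □

Let $\Omega^*=\Omega\cap\{\nabla f\ne0\}$ and $\alpha=2p/(p+4)$. Define

$$\Lambda(\Omega)=\inf_g\int_{\Omega^*}f^{\frac4{p+4}}\,|A-g(f)|^{\alpha}\,dz, \tag{8}$$

where $g$ runs over the real Borel functions.

**Proposition 2.1 (Lower bound at every density)** *If $f\in\mathcal C^2$ and $\Omega\subset\{f>0\}$ is compact, then*

$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ n^{\frac4{p+4}}M_n(\Omega,\delta)\ \ge\ \frac16\,\Lambda(\Omega). \tag{9}$$

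PROOF. The limit in $\delta$ exists because $M_n$ is nonincreasing in $\delta$. Put $\epsilon=n^{-2/(p+4)}$ and fix $w>0$. Split $\Omega^*$ into the finitely many nonempty sets

$$\Omega_i=\{z\in\Omega^*: iw\le A(z)<(i+1)w\}.$$

For $j\ge i+3$ define

$$\gamma_{ij}=(j-i-2)w,\qquad d_{ij}(y)=y^{\frac2{p+4}}\gamma_{ij}^{\frac p{p+4}},\qquad\theta_{ij}(y)=y-\epsilon\,d_{ij}(y).$$

We first show that, for small $\delta$ and large $n$, uniformly in $T$,

$$\mathcal E(z)+\mathcal E(z')\ge\tfrac13\epsilon^2d_{ij}^2(y)\quad\text{if } z\in\Omega_i,\ z'\in\Omega_j,\ f(z)=y,\ f(z')=\theta_{ij}(y). \tag{10}$$

Choose $v_0$ so that, for all $z\in\Omega$ and $v\le v_0$, the remainder in (5) is at most $wv^{2/p}/2$ in absolute value, $q_z(v)\ge0.9f(z)$, and $H_z(v_0)\le1/2$. Take $4\delta\le\inf_\Omega H_z(v_0)$. For the pairs in (10) and large $n$, condition (6) holds with

$$\eta(v)=\big(\epsilon\,d_{ij}(y)-\gamma_{ij}v^{2/p}\big)_+.$$

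Direct integration gives

$$n\int_0^\infty\eta^2=\frac{8n\,(\epsilon\,d_{ij}(y))^{2+p/2}\,\gamma_{ij}^{-p/2}}{(p+2)(p+4)}=\frac{8y}{(p+2)(p+4)}\le\frac{8y}{15}.$$

The support of $\eta$ shrinks to $0$ uniformly, so $n(\int\eta)^2=o(1)$. Hence $D\le16/27+o(1)$. Since $16/27<\log2$, (7) implies (10).

We now integrate (10). Because $\nabla f\neq0$ on $\Omega_i$, the image under $f$ of Lebesgue measure on $\Omega_i$ has a density $\rho_i$. Let $\mathcal E_i(y)$ be the conditional mean of $\mathcal E$ on $\Omega_i$ given $f=y$. For almost every $y$ with $\rho_i(y)>0$, some $z\in\Omega_i$ has $f(z)=y$ and $\mathcal E(z)\le\mathcal E_i(y)$.

Put $\rho=\sum_i\rho_i$ and $\rho_{ij}=\rho_i\rho_j/\rho$, with $0/0=0$. As $\sum_j\rho_{ij}=\rho_i$,

$$\int_\Omega\mathcal E\ \ge\ \sum_{j\ge i+3}\int\rho_{ij}\,(\mathcal E_i+\mathcal E_j)\,dy.$$

On $Y=[\min_\Omega f,\bar f]$ the map $\theta_{ij}$ tends to the identity in $\mathcal C^1$. Change variables by $\theta_{ij}$ in the term containing $\mathcal E_j$ and apply (10). The summand is then at least

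$$\frac{\epsilon^2}3\int_Y\min\{\rho_{ij},\,(\rho_{ij}\circ\theta_{ij})\,\theta_{ij}'\}\,d_{ij}^2\,dy.$$

Approximating $\rho_{ij}$ in $L_1$ by continuous functions shows that the minimum tends to $\rho_{ij}$ in $L_1$.

Let $\pi_y$ be the conditional law of $A$ given $f=y$, under Lebesgue measure on $\Omega^*$. Values of $A$ on $\Omega_i$ and $\Omega_j$ differ by less than $(|j-i|+1)w$. The left side of (9) is therefore at least

$$\frac16\int\rho(y)\,y^{\frac4{p+4}}\iint(|a-a'|-3w)_+^\alpha\,\pi_y(da)\,\pi_y(da')\,dy.$$

Let $w\downarrow0$, and denote by $g_u(y)$ the $u$-quantile of $\pi_y$. The last expression increases to

$$\frac16\int_0^1\!\int_{\Omega^*}f^{\frac4{p+4}}|A-g_u(f)|^\alpha\,dz\,du\ \ge\ \frac16\Lambda(\Omega).\qquad\square$$

All our upper bounds recalibrate a single estimator. From now on let $K(x)=(p+1)(1-\|x\|)_+$, which is a density, and let $K_h=h^{-p}K(\cdot/h)$. Put

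$$\hat g_h(z)=\frac{p+1}{nh^p}\sum_{i=1}^k\Big(1-\frac{R_z(i)}h\Big)_+. \tag{11}$$

This is a monotone estimator with values in $[0,(p+1)h^{-p}]$. If $H_z(h^p)\le\delta/2$, it equals the ordinary kernel estimator outside an event of probability at most $\exp(-\delta^2n/2)$. Thus

$$\mathrm E\big(\hat g_h(z)-K_h*f(z)\big)^2\le\frac{(p+1)^2}{h^{2p}}\Big\{\frac{H_z(h^p)}n+\exp(-\delta^2n/2)\Big\}. \tag{12}$$

The next result shows that the function $g$ in (8) is necessary.

**Proposition 2.2 (Recalibration)** *Under the hypotheses of proposition 2.1, there is a constant $C_p$, depending only on $p$, such that for every $\delta$*

$$\limsup_{n\to\infty}n^{\frac4{p+4}}M_n(\Omega,\delta)\le C_p\Big\{\inf_g\int_\Omega(A-g(f))^2dz\Big\}^{\frac p{p+4}}.$$

PROOF. By density in $L_2$, we may restrict $g$ to smooth functions of compact support. By (5), $K_h*f=f+ch^2A+o(h^2)$ on $\Omega$, where $c$ depends only on $p$. Take $h=an^{-1/(p+4)}$ and

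$$T=\hat g_h-ch^2g(\hat g_h).$$

For large $n$ this is a nondecreasing function of $\hat g_h$, so it is monotone. Uniformly on $\Omega$, with the remainder understood in root mean square,

$$T-f=(\hat g_h-K_h*f)+ch^2(A-g(f))+o(h^2).$$

By (12) and $\int_\Omega f\le1$, the upper limit is at most $2(p+1)^2a^{-p}+2c^2a^4\int_\Omega(A-g(f))^2$. Take the infimum over $a>0$ and $g$. □

## 3 Exact Rates for the Class (2)

### The Order of the Norm

Let $m$ be the least $j$ for which $P_j$ is not invariant under orthogonal maps. By (N), $m$ is either an even integer at least $4$, or infinite. If $m=\infty$, then $\sigma$ is invariant, since it is determined by its moments. Its support, the boundary of $S$, is then a Euclidean sphere. Hence $m=\infty$ exactly when the norm comes from an inner product.

### Conditions on the Density

We use two conditions.

**(F)** $f\in\mathcal C^2$, its second derivatives are bounded, and $|\nabla f|$ is integrable.

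**(C)** Either $f$ is real analytic on $\mathbb{R}^p$, or the set $\{\nabla f\ne0\}$ is connected.

Finite mixtures of normal densities satisfy both. For $p\ge2$, (C) also holds whenever $f$ has finitely many critical points.

Under (F), nonnegativity and Taylor's formula give $|\nabla f|^2\le Cf$. So $\sqrt f$ is Lipschitz and square integrable. It follows that $f$ and $\nabla f$ are bounded, and that the sets

$$\Omega_t=\{f\ge t\},\qquad t>0,$$

are compact. We call $f$ **spherical** if $f(x)=F(|x-x_0|)$ for some point $x_0$ and some nonincreasing $F$.

**Theorem 3.1 (Best rates of monotone estimators)** *Let the norm be normalized as in (N), and let $f$ satisfy (F). In each case below there is $t_0>0$ such that, for $0<t\le t_0$ and $0<\delta\le\delta_0(t)$, the stated order holds as $n\to\infty$.*

*i. If $f$ satisfies (C) and is not spherical, then $M_n(\Omega_t,\delta)\asymp n^{-4/(p+4)}$.*

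*ii. If $f$ is spherical, $m<\infty$ and $f\in\mathcal C^m$, then $M_n(\Omega_t,\delta)\asymp n^{-2m/(2m+p)}$.*

*iii. If $f$ is spherical and $m=\infty$, then $M_n(\Omega_t,\delta)\asymp n^{-1}$.*

*The thresholds and the implied constants may depend on $f$ and the norm, and the constants also on $t$ and $\delta$.*

Part i rests on a symmetry result of the type begun by Gidas, Ni and Nirenberg [8]. The conclusion we need is essentially the local symmetry of Brock [3]. Since our $g$ is only Borel, we give a direct proof. It adapts the computation on pairs of intervals used in [5] for nonlocal interaction energies.

**Lemma 3.1 (Local symmetry)** *Assume (F), and suppose that $\Delta f=g(f)$ almost everywhere on $\{\nabla f\ne0\}$ for a Borel function $g$. Then on this set*

$$\nabla f(x)=s(x)\,\big(c(x)-x\big), \tag{13}$$

*where $s(x)>0$ and the point $c(x)$ is locally constant. Moreover, if $e\cdot\nabla f(x)>0$, then $f$ agrees near $x$ with its reflection in the hyperplane through $c(x)$ orthogonal to $e$.*

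PROOF. (of theorem 3.1) The upper bound in part i follows from proposition 2.2. Since $\Lambda(\Omega)$ increases with $\Omega$, the lower bound follows from proposition 2.1 once we show that $\Lambda(\Omega_t)>0$ for some $t$.

Suppose instead that $\Lambda(\Omega_t)=0$ for all $t$. A subsequence of a minimizing sequence in (8) has $g_j(f)\to A$ almost everywhere on $\Omega_t^*$. Taking $\limsup g_j$ shows that $A$ is almost everywhere a Borel function of $f$ there. Patching these functions over disjoint intervals of levels gives the hypothesis of lemma 3.1.

If $\{\nabla f\ne0\}$ is connected, then $c$ is constant. If $f$ is analytic, the local reflection identities hold on all of $\mathbb{R}^p$, and by continuity they hold for every hyperplane through $c(x)$. So $f$ is radial about $c(x)$. Two different centers would make $f$ periodic, and again $c$ is constant. In both cases (13) shows that $f$ is spherical, a contradiction.

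For parts ii and iii, take $x_0=0$. Put $\epsilon=n^{-m/(2m+p)}$ if $m<\infty$, and $\epsilon=n^{-1/2}$ if $m=\infty$. We shall show that, for small $t$ and $\delta$,

$$\liminf_{n\to\infty}\ \epsilon^{-2}M_n(\Omega_t,\delta)>0, \tag{14}$$

and that, for all $t$ and $\delta$,

$$\limsup_{n\to\infty}\ \epsilon^{-2}M_n(\Omega_t,\delta)<\infty. \tag{15}$$

It remains to prove lemma 3.1, (14) and (15).

PROOF. (of lemma 3.1) Since $\Delta f$ is bounded, we may take $g$ bounded. Fix a unit vector $e$ and use orthonormal coordinates $x=(x_1,x')$ with $x_1=x\cdot e$.

For $\xi=(x',y)$ with $y>0$, a *chord* over $\xi$ is a component $I=(a_I,b_I)$ of $\{x_1:f(x_1,x')>y\}$. Its midpoint is $\bar I=(a_I+b_I)/2$. Call it *regular* if $\partial_1f\neq0$ at both ends. By Sard's theorem in one variable, over almost every $\xi$ there are finitely many chords, all regular.

*Step 1: a sign identity.* Let $\nu$ be the measure on chords given by $d\xi$ times counting measure. By the area formula on each line, its total mass is $\frac12\int|\partial_1f|<\infty$.

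A point $x$ with $\partial_1f(x)\neq0$ is an end of exactly one chord $I$ over $(x',f(x))$. Define $\varphi(x)=\arctan(\bar I)\,\partial_1f(x)$ at such points, and $\varphi=0$ elsewhere. Then $\varphi$ is integrable, and for bounded Borel $u$ the area formula gives

$$\int\varphi u\,dx=\int\arctan(\bar I)\,\{u(a_I,x'_I)-u(b_I,x'_I)\}\,\nu(dI). \tag{16}$$

The right side vanishes when $u$ is a function of $f$. Hence $\int\varphi f=\int\varphi\,\Delta f=0$.

Let $u_h(x)$ be the integral of $f$ over the Euclidean ball of radius $h$ about $x$. For constants $c_1,c_2>0$, we have $h^{-p-2}(u_h-c_1h^pf)\to c_2\Delta f$ pointwise and boundedly. By dominated convergence,

$$\int\varphi u_h\,dx=o(h^{p+2}). \tag{17}$$

For two chords $I,J$ put $\ell=(h^2-|x'_I-x'_J|^2)_+^{1/2}$, and let $\chi(r)=\max(-\ell,\min(r,\ell))$. The length of $J\cap[r-\ell,r+\ell]$ is $\chi(b_J-r)-\chi(a_J-r)$. Writing $f$ as the integral of the indicators of its superlevel sets, we find that the braces in (16), for $u=u_h$, equal $\int N(I,J)\,\nu(dJ)$, where

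$$N(I,J)=\chi(b_J-a_I)-\chi(a_J-a_I)-\chi(b_J-b_I)+\chi(a_J-b_I).$$

The function $N$ is bounded, and $N(J,I)=-N(I,J)$ because $\chi$ is odd. The length above is a nonincreasing function of $|r-\bar J|$. If $\bar I\ge\bar J$, then $|a_I-\bar J|\le|b_I-\bar J|$, and so $N(I,J)\ge0$. Symmetrizing in (16) and using (17), we get

$$\iint(\arctan\bar I-\arctan\bar J)\,N(I,J)\,\nu(dI)\,\nu(dJ)=o(h^{p+2}), \tag{18}$$

and the integrand is nonnegative.

*Step 2: midpoints are locally constant.* By the implicit function theorem, a regular chord over $\xi_0$ belongs to a $\mathcal C^1$ family of regular chords $I(\xi)$, for $\xi$ in a small closed ball $W\subset\mathbb{R}^p$ about $\xi_0$.

Take $I=I(\xi)$ and $J=I(\zeta)$, with $\xi,\zeta\in W$ and $|\xi-\zeta|\le c_0h$. For a small constant $c_0$ and all small $h$, the numbers $|a_I-a_J|$ and $|b_I-b_J|$ are at most $\ell$, while $b_J-a_I$ and $b_I-a_J$ exceed $\ell$. Therefore $N(I,J)=2(\bar I-\bar J)$. Keeping only these pairs in (18) gives

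$$h^{-p-2}\iint_{\xi,\zeta\in W,\ |\xi-\zeta|\le c_0h}\big(\bar I(\xi)-\bar I(\zeta)\big)^2\,d\xi\,d\zeta\to0.$$

The left side converges to a positive multiple of $\int_W|\nabla\bar I|^2$. So $\bar I$ is constant on $W$. Every $x$ near the left end of $I(\xi_0)$ is the left end of $I(x',f(x))$. For such $x$ we conclude that

$$f(x_1,x')=f(2\bar I-x_1,x'). \tag{19}$$

In particular, the gradients at the two ends of a regular chord are mirror images.

Now let $I$ be any chord, over $(x',y)$, with $\partial_1f>0$ at its left end. Choose regular values $y_j\downarrow y$ of $f(\cdot,x')$. The chords over $(x',y_j)$ that contain $\bar I$ increase to $I$. Passing to the limit, $\partial_1f(b_I,x')=-\partial_1f(a_I,x')<0$. So $I$ is itself regular.

*Step 3: varying the direction.* Fix $x$ with $\nabla f(x)\ne0$. For a unit vector $e$ with $e\cdot\nabla f(x)>0$, let $L(e)$ be the length of the chord starting at $x$ in direction $e$. This chord is regular, so $L$ is $\mathcal C^1$ on the open hemisphere. By step 2,

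$$f(x+Le)=f(x),\qquad\nabla f(x+Le)=\nabla f(x)-2\,(e\cdot\nabla f(x))\,e.$$

Differentiate the first identity with respect to $e$ in a direction $\tau\perp e$, and use the second:

$$-(\partial_\tau L)\;e\cdot\nabla f(x)+L\;\tau\cdot\nabla f(x)=0.$$

Hence $L(e)/(e\cdot\nabla f(x))$ is a constant $2s(x)>0$ on the hemisphere. (For $p=1$ this is trivial.)

Define $c(x)=x+s(x)\nabla f(x)$, which is (13). The midpoint of the chord in direction $e$ is $x\cdot e+L(e)/2=c(x)\cdot e$. By step 2 it is locally constant in $x$. Using $p$ independent directions shows that $c$ is locally constant. The last assertion of the lemma is (19). □

PROOF. (of equation (14)) Suppose first that $m<\infty$, and put $A_j=P_j(\nabla)f/j!$. From (4), uniformly on compact sets,

$$q_z(v)=\sum_{j=0}^mA_j(z)\,v^{j/p}+o(v^{m/p}). \tag{20}$$

For $j<m$ the function $A_j$ is radial and $\mathcal C^1$. The function $A_m$ is not radial. Indeed, its distributional Fourier transform is a nonzero multiple of $P_m\hat f$, where $\hat f$ is radial and does not vanish near $0$, while the homogeneous polynomial $P_m$ is not radial.

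The radii of the spheres on which $A_m$ is nonconstant thus form a nonempty open set. The derivative $F'$ cannot vanish throughout that set, for then $A_m$ would vanish on these spheres. So there are a point $z_0\neq0$ and an orthogonal matrix $Q$ with

$$F'(|z_0|)<0,\qquad A_m(Qz_0)>A_m(z_0).$$

Notice that $f(z_0)>0$. Take $t<f(z_0)$, and associate with $z$ the point

$$z'=Q\,(z+\epsilon z/|z|),\qquad\text{so that } |z'|=|z|+\epsilon.$$

There are a ball $W$ about $z_0$ and constants $c_1,\gamma>0$ such that, for $z\in W$ and large $n$, both $z$ and $z'$ lie in $\Omega_t$, and

$$f(z)-f(z')\ge c_1\epsilon,\qquad A_m(z')-A_m(z)\ge2\gamma.$$

The terms of (20) with $j<m$ change by $O(\epsilon)$ between $z$ and $z'$. Hence, for a small fixed $v_0$ and large $n$, (6) holds with

$$\eta(v)=(C\epsilon-\gamma v^{m/p})_+.$$

We may assume that $q_z$ is bounded below on $[0,v_0]$, and that $4\delta\le H_z(v_0)\le1/2$, for all $z\in W$. Since $\int\eta^2=O(\epsilon^{2+p/m})=O(1/n)$, the quantity $D$ is bounded. Lemma 2.1 gives

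$$\mathcal E(z)+\mathcal E(z')\ge c_2\epsilon^2\qquad(z\in W),$$

with $c_2>0$ independent of $T$ and $n$. The map $z\mapsto z'$ is injective, and its Jacobian is at least $1$ in absolute value. Integrating over $W$ gives $2\int_{\Omega_t}\mathcal E\ge c_2\epsilon^2\operatorname{vol}(W)$.

If $m=\infty$, take any $z_0$ with $F'(|z_0|)<0$, and let $Q$ be the identity. By (4), condition (6) holds with the constant $\eta=\epsilon\sup|\nabla f|$. Again $D$ is bounded, and the same argument applies. □

PROOF. (of equation (15)) Let $\Omega_t\subset\{|z|\le r_1\}$. We use two observations.

First, let $G$ be nonincreasing on $[0,r_1]$, and suppose that for some $L,\tau\ge0$

$$F(r)-F(r')\le L\,\{G(r)-G(r')\}+\tau\qquad(0\le r\le r'\le r_1). \tag{21}$$

Then the function

$$\psi(y)=\inf_{0\le r\le r_1}\{F(r)+L\,(y-G(r))_+\}$$

is nondecreasing and $L$-Lipschitz, and $F-\tau\le\psi\circ G\le F$. Therefore $T=\psi(\hat g_h)$ is a monotone estimator, and on $\Omega_t$

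$$|T(z)-f(z)|\le L\,\big|\hat g_h(z)-G(|z|)\big|+\tau. \tag{22}$$

Second, let $J$ be a continuous nonincreasing function of $|x|$ with compact support. Let $\tilde x$ be the reflection of $x$ in $\{x_1=0\}$. For $z=(r,0,\ldots,0)$ with $r>0$,

$$-\partial_1(J*f)(z)=\int_{x_1>0}\{J(z-x)-J(z-\tilde x)\}\,|\partial_1f(x)|\,dx. \tag{23}$$

The braces are nonnegative, so $J*f$ is a nonincreasing function of $|z|$.

*The case $m<\infty$.* Let $\bar K$ be the average of $K$ over the orthogonal group. It is a nonincreasing function of $|x|$, and near $0$ it equals $(p+1)(1-c|x|)$ for some $c>0$. Define $G$ by $G(|z|)=\bar K_h*f(z)$. By (23), $G$ is nonincreasing.

The integral $\int(x\cdot\xi)^jK(x)\,dx$ is a multiple of $P_j(\xi)$. So $K$ and $\bar K$ have the same moments of degree less than $m$, and

$$K_h*f(z)=G(|z|)+O(h^m)\qquad(|z|\le r_1). \tag{24}$$

Choose a smooth radial signed kernel $K^*$ with integral one and vanishing moments of degrees $1,\ldots,m-1$, supported where $\bar K=(p+1)(1-c|x|)$. A linear combination of $m/2$ dilates of a radial bump will do. For a large constant $L$, the function $L\bar K-K^*$ is nonincreasing in $|x|$. By (23), the function

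$$(L\bar K_h-K^*_h)*f(z)=L\,G(|z|)-F(|z|)+O(h^m)$$

is nonincreasing in $|z|$. This is (21), with $\tau=O(h^m)$ and with $L$ independent of $h$.

Take $h=n^{-1/(2m+p)}$. Then (12), (22) and (24) give $\mathcal E(z)=O(h^{2m}+1/(nh^p))=O(\epsilon^2)$, uniformly on $\Omega_t$.

*The case $m=\infty$.* Now $K$ itself is radial. Fix $h$ with $h^p\sup f\le\delta/2$, and put $G(|z|)=K_h*f(z)$. The function $w(r)=-G'(r)/r$ is nonnegative and extends continuously to $r=0$, with

$$w(0)=\int|\partial_1K_h|\,|\partial_1f|\,dx.$$

If $w(r)=0$, then $F'$ vanishes in a neighborhood of $r$. For $r=0$ this follows from the last formula. For $r>0$ it follows from (23), whose braces are positive near $x=z$.

Thus $w$ has a positive lower bound on the closure of $\{r\le r_1:F'(r)\ne0\}$. Since $|F'(r)|\le Cr$, we obtain $|F'|\le L|G'|$ on $[0,r_1]$ for some $L$. So (21) holds with $\tau=0$. As $h$ is fixed, (12) and (22) give $\mathcal E(z)=O(1/n)$, uniformly on $\Omega_t$.

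This completes the proof of (15) and of theorem 3.1. □

Condition (C) cannot be removed from part i. Take the Euclidean norm, and let $f$ be the equal mixture of two translates, with disjoint supports, of a smooth spherical density of compact support. This $f$ is not spherical. Yet the last argument, with $h$ smaller than the gap between the supports, gives $M_n=O(1/n)$.

## 4 Choice of the Norm and Comparison with the k-nn

### Optimizing the norm

We return to arbitrary coordinates. By the *rate* of a norm we mean the order of (3) given by theorem 3.1.

**Corollary 4.1 (Best fixed norm)** *Let $f\in\mathcal C^\infty$ satisfy (F) and (C). If $f$ is a nonincreasing function of $(x-x_0)'\Sigma^{-1}(x-x_0)$ for a positive definite $\Sigma$, then the rate is $1/n$ for the multiples of the norm $(x'\Sigma^{-1}x)^{1/2}$, and it is slower for every other norm. If $f$ has no such form, every norm has rate $n^{-4/(p+4)}$.*

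PROOF. Conditions (F) and (C) are invariant under linear maps, so one of the three cases of theorem 3.1 applies to each norm. Cases ii and iii require $f$ to have the stated form. In case iii the superlevel sets of $f$ are balls of the norm, and this determines the norm up to a factor. □

For the standard normal density in the plane we obtain the following rates.

| Unit ball | Best rate |
|---|---|
| ellipse other than a disc | $n^{-2/3}$ |
| square | $n^{-4/5}$ |
| regular hexagon | $n^{-6/7}$ |
| regular $N$-gon, $N\ge4$ even | $n^{-N/(N+1)}$ |
| disc | $n^{-1}$ |

To check that the regular $N$-gon has $m=N$, notice that a homogeneous polynomial of degree less than $N$ which is invariant under rotation by $2\pi/N$ is radial. In degree $N$, let $r(\theta)$ describe the boundary, with a vertex at $\theta=0$. Then $\int_S\operatorname{Re}(x_1+ix_2)^N dx$ is a positive multiple of $\int_0^{\pi/N}r^{N+2}(\theta)\cos(N\theta)\,d\theta$. This is positive because $r$ decreases on that interval, whereas it would vanish if $P_N$ were radial.

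In the expansions of [10], a fixed norm enters only through its volume and second moments. Within the class (2), at a smooth spherical density, moments of arbitrarily high degree can decide the rate.

### The gain over the k-nn

In our notation, the asymptotic mean square error of the k-nn with $k$ neighbors is (see [9], [10])

$$\frac{f^2}{k}+\Big(\frac{pA}{p+2}\Big)^2\Big(\frac k{nf}\Big)^{4/p}.$$

Minimizing this expression over $k>0$ at each point gives

$$c_p\,f^{\frac4{p+4}}|A|^\alpha\,n^{-\frac4{p+4}},\qquad c_p=\frac{p+4}4\Big(\frac{4p}{(p+2)^2}\Big)^{\frac p{p+4}}.$$

Consider any sequence of monotone estimators that uses $o(n)$ neighbors. Let (ARE) be the upper limit of the integral of this minimum over $\Omega$, divided by the integrated mean square error of the sequence. If $f\in\mathcal C^2$ and $\Lambda(\Omega)>0$, proposition 2.1 gives

$$(\mathrm{ARE})\ \le\ 6c_p\;\frac{\int_\Omega f^{\frac4{p+4}}\,|\Delta f|^\alpha}{\inf_g\int_{\Omega^*}f^{\frac4{p+4}}\,|\Delta f-g(f)|^\alpha}. \tag{25}$$

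By the proof of theorem 3.1, the right side is finite on $\Omega_t$, for small $t$, at every nonspherical density satisfying (F) and (C). At such a density, no monotone smoothing of $o(n)$ volumes, applied alike at all points, achieves an unbounded gain, even if it is designed with full knowledge of $f$.
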